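# Adaptive selection of the sample fraction for the Weibull tail-coefficient: limit laws and inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Diebolt, Gardes, Girard and Guillou choose the number of order statistics used to estimate a Weibull tail-coefficient by minimizing a least-squares estimate of the asymptotic mean squared error. We determine what this rule selects. When the selection stays in the tail, it is asymptotically the last point at which the plain and the bias-reduced estimators cross, and its limit law ranges from the arcsine law to the chi-square law. When a fixed proportion of the sample is searched and the bias function changes sign at most once, the adaptive estimator either matches the best mean squared error with constant one or is inconsistent. Gamma distributions fall in the first case and $\mathcal N(1,1)$ in the second. A consistent replacement for the rule is given.*

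## 1 Introduction

Consider an independent sample $X_1,\dots,X_n$ from a distribution function $F=1-e^{-H}$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Suppose that
$$Q(x):=H^{-1}(x)=x^\theta\ell(x),$$
where $\ell$ is slowly varying and $\theta>0$ is the Weibull tail-coefficient. Write
$$L=\log n,\qquad y_j=\log(n/j),\qquad Z_j=j\,y_j\,(\log X_{n-j+1,n}-\log X_{n-j,n}).$$

Diebolt, Gardes, Girard and Guillou [3] regress $Z_1,\dots,Z_k$ on $x_j=(y_j/y_k)^{-r}$, with $r=1$. We allow any fixed $r>0$. With bars denoting averages over $j\le k$, their plain and bias-reduced estimators are
$$\check\theta_n(k)=\bar Z_k,\qquad \widehat\theta_n(k)=\check\theta_n(k)-D_k,\qquad D_k=\bar x_k\,\frac{\sum_{j\le k}(x_j-\bar x_k)Z_j}{\sum_{j\le k}(x_j-\bar x_k)^2}.$$
Following an idea of Matthys and Beirlant [8], they select $k$ by minimizing an estimate of the asymptotic mean squared error (AMSE) of $\check\theta_n(k)$:
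$$\hat k_n=\mathop{\rm argmin}_{2\le k\le K_n}A_k,\qquad A_k=\frac{\widehat\theta_n(k)^2}{k}+D_k^2. \tag{1}$$
In [3] this rule is supported by simulations with $K_n=0.7\,n$ and by a data analysis, but not by a theorem. We ask what it selects, and whether $\check\theta_n(\hat k_n)$ is consistent.

Fix $\tau\in(0,1)$, put $y_\tau=\log(1/\tau)$, and let $K_n\le\tau n$ throughout.

**Assumption $(S)$.** *For some $a\in(0,1)$, $Q$ is twice continuously differentiable on $[ay_\tau,\infty)$, with $Q>0$ and $Q'>0$. The bias function $b(x)=x\ell'(x)/\ell(x)$ satisfies $b(x)\to0$ and $xb'(x)\to0$ as $x\to\infty$.*

**Assumption $(S_\rho)$.** *$(S)$ holds, $b$ is ultimately nonzero, and $xb'(x)/b(x)\to\rho\in(-\infty,0)$.*

The latter is a differentiable form of the second-order condition of [3]. We call the tail *exactly Weibull* if $(S)$ holds with $b\equiv0$ on $[ay_\tau,\infty)$. Under $(S)$, the logarithms entering (1) are defined with probability tending to one.

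To our knowledge, no asymptotic result on (1) is available. Asimit, Li and Peng [1] argue that a theoretically optimal sample fraction does not exist in this model. Mercadier and Soulier [9] obtain the minimax rate and show that a different data-driven choice is rate optimal. For Pareto-type tails, Schneider, Krajina and Krivobokova [11] note that no consistency result is known for a related AMSE rule. The closest analysis is that of Drees, Janßen, Resnick and Wang [4], who find a random limit for the minimum distance threshold. Their limit is the minimizer of a process, assumed unique and evaluated by simulation.

Here the limits are explicit, for a reason specific to Weibull-type tails. The standard deviation of $D_k$ exceeds that of $\check\theta_n(k)$ by a factor of order $\log(n/k)$. Hence the minimum in (1) is reached where $D_k$ happens to vanish.

Section 2 gives the limit law of $\hat k_n$. Section 3 treats consistency and efficiency, and proposes another rule. Examples and remarks follow in Sections 4 and 5, and the proofs are collected in Section 6.

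## 2 Limit law of the selected number of order statistics

Let $\xi$ be a standard exponential variable. For $y\ge y_\tau$, set
$$\bar b(y)=\mathbb E\,b(y+\xi),\qquad c(y)=-\frac yr\,{\rm Cov}\big((1+\xi/y)^{-r},\,b(y+\xi)\big).$$
When $k/n\to e^{-y}$, $\bar b(y)$ is the limiting bias of $\check\theta_n(k)$, and $D_k$ tends to a nonzero multiple of $c(y)$. Define
$$\mathcal C=\{y\ge y_\tau:\ c(y)=0\},\qquad \nu_n=\frac{\theta^2}{b'(L)^2},$$
with $\nu_n=\infty$ for an exactly Weibull tail.

Call $k\ge3$ a *crossing* if $D_{k-1}D_k\le0$, that is, if the plots of $\check\theta_n$ and $\widehat\theta_n$ meet between $k-1$ and $k$. Let $k_n^*$ be the last crossing not exceeding $K_n$, with $k_n^*=2$ if there is none. Below, $G$ and $G'$ are independent standard normal variables.

**Theorem 1.** *Let $(S_\rho)$ hold, or let the tail be exactly Weibull. Assume that $K_n\ge L^{2+\delta}$ for some $\delta>0$, that $K_n/\nu_n\to\lambda\in[0,\infty]$, and that $K_n=o(n)$ or $\mathcal C=\emptyset$. Then*
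$$\hat k_n/k_n^*\xrightarrow{\mathbb P}1,\qquad \sqrt{\hat k_n}\,\big(\widehat\theta_n(\hat k_n)-\check\theta_n(\hat k_n)\big)\xrightarrow{\mathbb P}0,$$
*and*
$$\frac{\hat k_n}{\nu_n}\xrightarrow{d}G^2\quad\text{if }\lambda=\infty,\qquad\qquad \frac{\hat k_n}{K_n}\xrightarrow{d}\frac{G^2}{G^2+(G'+\sqrt\lambda)^2}\quad\text{if }\lambda<\infty .$$

For $\lambda=0$ the limit is the arcsine law. None of the limits depends on $r$, so using the true value $r=-\rho$ changes nothing.

Two lemmas underlie the theorem. They concern
$$V_k=\sum_{j\le k}\big(Z_j-\theta-b(y_j)\big),\qquad S_k=-\frac{y_k}{r}\sum_{j\le k}(x_j-\bar x_k)Z_j.$$
Note that $S_k$ and $D_k$ have opposite signs.

**Lemma 1.** *Let $(S_\rho)$ hold, or let the tail be exactly Weibull. If $m\to\infty$, $m=o(n)$ and $\sqrt m\,b'(L)/\theta\to\omega\in\mathbb R$, then*
$$\frac{1}{\theta\sqrt m}\big(V_{\lfloor mt\rfloor},S_{\lfloor mt\rfloor}\big)\xrightarrow{d}\big(W(t),B(t)+\omega t\big)$$
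*for uniform convergence on compact subsets of $(0,\infty)$. Both $W$ and $B(t)=\int_0^tW(s)s^{-1}ds-W(t)$ are standard Brownian motions.*

**Lemma 2.** *If $k$ is a crossing, then $|S_k|\le\max_{j\le k}Z_j$.*

Selection changes the limit law of the bias-reduced estimator from normal to half-normal.

**Corollary 1.** *Let $(S_\rho)$ hold, and let $\varsigma$ be the ultimate sign of $b$.*

*(i) If $k\to\infty$ is deterministic and $\sqrt k\,b(L)/L\to\Lambda\in\mathbb R$, then*
$$\frac{\sqrt k}{y_k}\big(\widehat\theta_n(k)-\theta\big)\xrightarrow{d}\mathcal N\big((1+\rho/r)\Lambda,\ \theta^2/r^2\big).$$

*(ii) Under the assumptions of Theorem 1 with $\lambda=\infty$, both $\check\theta_n(\hat k_n)$ and $\widehat\theta_n(\hat k_n)$ equal $\theta+b(L)(1+o_{\mathbb P}(1))$, and*
$$\frac{\sqrt{\hat k_n}}{\log(n/\hat k_n)}\big(\widehat\theta_n(\hat k_n)-\theta\big)\xrightarrow{d}\frac{\varsigma\,\theta}{|\rho|}\,|G|.$$

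Thus, when $r=-\rho$, the two-sided confidence interval based on (i) keeps its asymptotic level at $\hat k_n$, but all its errors fall on one side.

Part (i) also amends Theorem 3 of [3], which states a centred limit for $r=1$ without requiring $\rho=-1$. The remainder in the regression model is multiplied by least-squares weights of order $L$, and cannot be neglected when $\Lambda\ne0$ and $\rho\ne-1$.

## 3 Consistency, efficiency and a modified selection

If a fixed proportion of the sample is searched, any zero of $c$ draws the selection out of the tail.

**Theorem 2.** *Let $(S)$ hold, with $K_n=\lfloor\tau n\rfloor$ and $\mathcal C\ne\emptyset$. Put $\hat y_n=\log(n/\hat k_n)$. Then $\hat y_n=O_{\mathbb P}(1)$ and $c(\hat y_n)=O_{\mathbb P}(n^{-1/2})$. Both $\check\theta_n(\hat k_n)$ and $\widehat\theta_n(\hat k_n)$ equal*
$$\theta+\bar b(\hat y_n)+O_{\mathbb P}(n^{-1/2}).$$

In [3], the rule is assessed through a Monte Carlo version of the ratio
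$$R_n^2=\frac{\mathbb E(\check\theta_n(\hat k_n)-\theta)^2}{\min_{2\le k\le K_n}\mathbb E(\check\theta_n(k)-\theta)^2}.$$
To control these expectations, we use the condition
$$X_1>0\ \text{ a.s.}\quad\text{and}\quad\mathbb EX_1^{-p}<\infty\ \text{ for some }p>0. \tag{2}$$
We say that $b$ *changes sign at most once* if, for some $x_*\ge y_\tau$, the function $(x-x_*)b(x)$ is nonnegative on all of $[y_\tau,\infty)$ or nonpositive on all of it.

**Theorem 3.** *Let $(S_\rho)$ hold, let $K_n=\lfloor\tau n\rfloor$, and suppose that $b$ changes sign at most once.*

*(i) If $\mathcal C\ne\emptyset$, then $\mathbb P(|\check\theta_n(\hat k_n)-\theta|>\varepsilon)\to1$ for some $\varepsilon>0$, and likewise for $\widehat\theta_n(\hat k_n)$. This case occurs whenever $\bar b$ has a zero in $[y_\tau,\infty)$.*

*(ii) If $\mathcal C=\emptyset$, both estimators are consistent. If moreover (2) holds, then*
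$$\mathbb E(\check\theta_n(\hat k_n)-\theta)^2\sim b(L)^2\qquad\text{and}\qquad R_n\to1.$$

In particular, the rule is inconsistent whenever some fixed sample fraction in the search range would have given a consistent estimator.

By Theorem 1, taking $L^{2+\delta}\le K_n=o(n)$ restores consistency. This remedy has an unbounded cost when there is no bias.

**Theorem 4.** *Let the tail be exactly Weibull, and let $L^{2+\delta}\le K_n=o(n)$. Then $\sqrt{K_n}(\check\theta_n(\hat k_n)-\theta)$ converges in distribution to a variable with infinite first absolute moment. Under (2), $R_n\to\infty$.*

Finally, we compare $\hat k_n$ with its intended target. Let $k_n^{opt}$ minimize, over $2\le k\le\sqrt n$, the quantity
$$AMSE(k)=\frac{\theta^2}{k}+\Big(b(y_k)\,\frac1k\sum_{j\le k}(y_j/y_k)^\rho\Big)^2$$
considered in [3]. The bound $\sqrt n$ serves to exclude the zeros of $b$. In the spirit of the plug-in method of Hall and Welsh [5], take $k_1=\lfloor n^{1/2}\rfloor$, $k_2=\lfloor n^{3/4}\rfloor$ and
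$$\hat\rho_n=\log_2\Big|\frac{D_{k_1}}{D_{k_2}}\Big|,\qquad \tilde k_n=\Big\lceil\frac{|\hat\rho_n|\,\check\theta_n(k_1)^2\,D_{k_2}^2\,L}{2r^2D_{k_1}^4}\Big\rceil .$$

**Theorem 5.** *Under $(S_\rho)$, whether or not $\mathcal C$ is empty,*
$$k_n^{opt}\sim\frac{\theta^2L}{2|\rho|\,b(L)^2},\qquad \frac{\tilde k_n}{k_n^{opt}}\xrightarrow{\mathbb P}1,\qquad \check\theta_n(\tilde k_n)=\theta+b(L)(1+o_{\mathbb P}(1)).$$
*In contrast, under the assumptions of Theorem 1 with $\lambda=\infty$,*
$$\frac{\hat k_n}{k_n^{opt}\log n}\xrightarrow{d}\frac{2G^2}{|\rho|}.$$

So (1) overshoots its target by a random factor of order $\log n$. This is compatible with Theorem 3(ii), and with the objection raised in [1]. To first order, the AMSE is the same for all $k$ with $kb(L)^2\to\infty$ and $\log k=o(L)$, and its minimizer is determined by the next term.

## 4 Examples

The class $\mathcal D(\alpha,\beta)$ of [3] is defined by $Q(x)=x^{1/\alpha}(1+x^{-\beta})$, with $\alpha>0$, $0<\beta<1$ and $\alpha\beta\le1$. The following table covers all the non-Weibull distributions simulated there.

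| Distribution | $\theta$ | $\rho$ | Equivalent of $\nu_n$ |
|---|---|---|---|
| Gamma with shape $\alpha\ne1$ | $1$ | $-1$ | $L^4/((1-\alpha)\log L)^2$ |
| Absolute value of $\mathcal N(0,1)$ | $1/2$ | $-1$ | $4L^4/\log^2L$ |
| $\mathcal D(\alpha,\beta)$ | $1/\alpha$ | $-\beta$ | $L^{2+2\beta}/(\alpha^2\beta^4)$ |

**Corollary 2.** *Let $K_n=\lfloor\tau n\rfloor$.*

*(i) For the distributions in the table and every $\tau\in(0,1)$, we have $\hat k_n/\nu_n\xrightarrow{d}\chi_1^2$ and $R_n\to1$.*

*(ii) For $\mathcal N(\mu,\sigma^2)$ with $\mu>0$, there is $\tau_0<\mathbb P(X_1>0)$ such that $\check\theta_n(\hat k_n)$ is inconsistent whenever $\tau_0\le\tau<\mathbb P(X_1>0)$. If $\mu\le\sigma$, one may take $\tau_0=1/2$.*

Part (ii) includes $\mathcal N(1,1)$ with the proportion $\tau=0.7$ used in [3]. The verification is given in the appendix.

## 5 Concluding remarks

These results are asymptotic, and they involve logarithmic scales. For $\mathcal D(1,1/2)$ and $n=500$, for instance, $\nu_n$ exceeds $n$. We therefore claim no numerical agreement with the simulations of [3].

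Similarly, a zero $y$ of $c$ can only act once $ne^{-y}$ is large, and in the Gaussian case it may lie far in the tail. Zeros can, however, occur at any level. If $b(x)$ is a small multiple of $(1+x)^{-1}-\gamma(1+x)^{-2}$, then $c(y)$ is a nonconstant affine function of $\gamma$, so it can be made to vanish at any prescribed $y$.

For an exactly Weibull tail and $K_n=\lfloor\tau n\rfloor$, Theorem 2 gives $\sqrt n$-consistency. We have not identified the limit law in that case.

## 6 Proofs of our results

Throughout, $(S)$ holds, $n$ is large and $2\le k\le\tau n$. The letter $C$ denotes positive constants independent of $n$ and $k$. The function $\vartheta=\theta+b$ is bounded and bounded away from zero on $[ay_\tau,\infty)$.

### 6.1 Preliminary lemmas

Let $\phi_y(s)=(y/r)\{1-(1+s/y)^{-r}\}$ for $s\ge0$. Its derivative $(1+s/y)^{-r-1}$ lies in $(0,1]$ and increases to $1$ as $y\to\infty$. Put
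$$u_{jk}=\phi_{y_k}(\log(k/j))=y_k(1-x_j)/r,$$
and let $\bar u_k$ and $\sigma_k^2$ be the empirical mean and variance of $u_{1k},\dots,u_{kk}$. With $\bar b_k=k^{-1}\sum_{j\le k}b(y_j)$ and $\kappa_k=\bar x_k/(r\sigma_k^2)$, we have
$$\check\theta_n(k)=\theta+\bar b_k+\frac{V_k}{k},\qquad D_k=-\kappa_ky_k\frac{S_k}{k},\qquad S_k=M_k+N_k, \tag{3}$$
where, by summation by parts and $u_{kk}=0$,
$$M_k=\sum_{j\le k}(u_{jk}-\bar u_k)b(y_j),\qquad N_k=\sum_{j<k}(u_{jk}-u_{j+1,k})V_j-\bar u_kV_k. \tag{4}$$

**Lemma 3.**

*(i) $C^{-1}\le\kappa_k\le C$ and $0\le\bar u_k\le1$. As $\min(k,y_k)\to\infty$, $\kappa_k\to1/r$ and $\bar u_k\to1$.*

*(ii) For fixed $Y$, the functions $c$ and $\bar b$ are Lipschitz on $[y_\tau,Y]$. Uniformly for $y_k\le Y$,*
$$M_k/k=c(y_k)+O(L/n),\qquad\bar b_k=\bar b(y_k)+O(L/n).$$

*(iii) Under $(S_\rho)$, $M_k/k\sim b'(y_k)$ and $\bar b_k\sim b(y_k)$ as $\min(k,y_k)\to\infty$. Also $c(y)\sim b'(y)$ and $\bar b(y)\sim b(y)$ as $y\to\infty$.*

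*(iv) Under $(S_\rho)$, if $K_n=o(n)$ or $\mathcal C=\emptyset$, there is a fixed $k_0$ such that $M_k/(kb'(L))\ge1/2$ for $k_0\le k\le K_n$.*

**Proof of Lemma 3.** The empirical distribution of the numbers $\log(k/j)$ is the law of $\xi_k=\log(k/\lceil ke^{-\xi}\rceil)$. We have $0\le\xi_k\le\xi$ and $\xi_k\to\xi$, and Stirling's formula gives $\mathbb E(\xi-\xi_k)=O(k^{-1}\log k)$. In this notation,
$$\sigma_k^2={\rm Var}\,\phi_{y_k}(\xi_k),\qquad M_k/k={\rm Cov}\big(\phi_{y_k}(\xi_k),b(y_k+\xi_k)\big).$$

(i) Since $\phi_y'$ increases with $y$, we have ${\rm Var}\,\phi_{y_\tau}(\xi_k)\le\sigma_k^2\le{\rm Var}\,\xi_k$. Both bounds are positive, do not depend on $n$, and have positive finite limits. Jensen's inequality gives $(1+1/y_k)^{-r}\le\bar x_k\le1$, and $\bar u_k\le\mathbb E\xi_k\le1$. The limits follow by dominated convergence.

(ii) For $y\in[y_\tau,Y]$ and $s\ge0$, the functions $\phi_y(s)$ and $b(y+s)$ are bounded and Lipschitz in $(y,s)$. It remains to use the bound on $\mathbb E(\xi-\xi_k)$.

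(iii) The functions $|b|$ and $|b'|$ are regularly varying with negative indices. For any such function $f$, of index $\alpha$, we have $f(tx)/f(x)\to t^\alpha$ uniformly in $t\ge1$ [2, Theorem 1.5.2]. In particular, as $y\to\infty$,
$$\sup_{x\ge y}|b(x)|\sim|b(y)|,\qquad\sup_{x\ge y}|b'(x)|\sim|b'(y)|. \tag{5}$$
So $\{b(y+\xi_k)-b(y)\}/b'(y)$ tends to $\xi$ and is dominated by $2\xi$. Likewise, $b(y+\xi_k)/b(y)$ tends boundedly to $1$. Dominated convergence and ${\rm Var}\,\xi=1$ give the first two claims. The same argument applies with $\xi$ in place of $\xi_k$.

(iv) For $k_0$ and $Y$ large, the claim holds when $y_k\ge Y$, by (iii) and (5). If $K_n=o(n)$, no other $k$ occurs. If $\mathcal C=\emptyset$, then $c$ has the ultimate sign of $b'$ and is bounded away from zero on $[y_\tau,Y]$. We conclude by (ii), since $b'(L)\to0$. ∎

We may assume that $X_{n-j+1,n}=Q(e_j)$, where $e_1>\dots>e_n$ is an ordered standard exponential sample. By Rényi's representation, $e_j=\sum_{i=j}^nf_i/i$ with independent standard exponential $f_i$. Put
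$$d_j=|e_j-y_j|+|e_{j+1}-y_j|.$$
Rosenthal's inequality shows that $\sqrt j\,d_j$ has bounded moments of every order.

Choose $a'$ with $e\,\tau^{a'-5}\le1$, and define
$$\Omega_n=\{ay_j\le e_{j+1}\le e_j\le a'y_j\ \text{ for all }1\le j\le\tau n\},\qquad\|U\|=(\mathbb E\,U^4\mathbf 1_{\Omega_n})^{1/4}.$$

**Lemma 4.** *We have $\mathbb P(\Omega_n^c)=O(n^{-3})$. On $\Omega_n$, for $j\le\tau n$,*
$$C^{-1}f_j\le Z_j\le Cf_j,\qquad|Z_j-\vartheta(y_j)f_j|\le Cf_jd_j/y_j. \tag{6}$$
*For $1\le m\le\tau n$,*
$$\Big\|\max_{k\le m}|V_k|\Big\|\le C\sqrt m,\qquad\Big\|\max_{m\le k\le\tau n}\frac{|V_k|+|N_k|}{k}\Big\|\le\frac C{\sqrt m}. \tag{7}$$
*If $m\to\infty$ and $m=o(n)$, then $V_{\lfloor mt\rfloor}/(\theta\sqrt m)$ converges in distribution to $W(t)$, locally uniformly.*

**Proof of Lemma 4.** First,
$$\mathbb P(e_j>a'y_j)\le\binom nj(j/n)^{a'j}\le(j/n)^{4j}\le n^{-4}.$$
Next, $e_{j+1}<ay_j$ means that a binomial variable with mean $j(n/j)^{1-a}$ is at most $j$. This mean is at least $\max(j\tau^{a-1},n^{1-a})$, so Chernoff's bound gives a probability of at most $\exp(-n^{1-a}/C)$. Summing over $j$ proves the first claim.

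Let $g(x)=\vartheta(x)/x=(\log Q)'(x)$. On $\Omega_n$, the mean value theorem gives $Z_j=f_jy_jg(e_j^*)$ for some $e_j^*\in[e_{j+1},e_j]$. Since $|g'(x)|\le C/x^2$, (6) follows. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{j\le m}|Z_j-\vartheta(y_j)f_j|\Big\|\le C\sqrt m/y_m.$$

Up to this remainder, $V_k$ is the martingale $\sum_{j\le k}\vartheta(y_j)(f_j-1)$. Doob's inequality gives the first bound in (7). If $m=o(n)$, the remainder is negligible and $\vartheta(y_j)\to\theta$ uniformly for $j=O(m)$, so Donsker's theorem gives the convergence.

Finally, $0\le u_{jk}-u_{j+1,k}\le1/j$. By (4),
$$|N_k|\le\sum_{j<k}|V_j|/j+|V_k|,$$
and hence $\|\max_{k\le m}|N_k|\|\le C\sqrt m$. Summing over the blocks $2^im\le k<2^{i+1}m$ gives the second bound in (7). ∎

We record two consequences. Completing the square in $D_k$, we find
$$A_k=\frac{\check\theta_n(k)^2}{k+1}+\frac{k+1}{k}\Big(D_k-\frac{\check\theta_n(k)}{k+1}\Big)^2. \tag{8}$$
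By (6) and the strong law of large numbers,
$$A_k\ge\frac{\bar f_k^{\,2}}{Ck}\ \text{ on }\Omega_n,\qquad\frac1{\min_k\bar f_k}=O_{\mathbb P}(1). \tag{9}$$

Under (2), $|\log X_1|$ has an exponential moment, and $0\le\check\theta_n(k)\le L\log(X_{n,n}/X_{1,n})$. Therefore, for every event $E$,
$$\mathbb E\Big[\max_k(\check\theta_n(k)-\theta)^2\,\mathbf 1_E\Big]\le CL^4\,\mathbb P(E)^{1/2}. \tag{10}$$

### 6.2 Proof of Lemma 1

Let $k=\lfloor mt\rfloor$ with $t\in[1/J,J]$, and fix $0<\eta<1/J$. In the expression (4) for $N_k$, the terms with $j<\eta m$ are bounded in total by $\sum_{j<\eta m}|V_j|/j$. This sum has norm at most $C\sqrt{\eta m}$.

For the other terms, $u_{jk}-u_{j+1,k}=(1+o(1))/j$ uniformly, and $\bar u_k\to1$ uniformly. Applying Lemma 4 and then letting $\eta\to0$, we obtain
$$(V_k,N_k)/(\theta\sqrt m)\xrightarrow{d}(W(t),B(t)).$$

For an exactly Weibull tail, $M_k=0$. Under $(S_\rho)$, we have $m=O(\nu_n)$, so $\log m=o(L)$ and $y_k\sim L$. Lemma 3(iii) then gives $M_k/(\theta\sqrt m)\to\omega t$ uniformly.

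That $B$ is a Brownian motion is classical; see Jeulin and Yor [7]. Indeed, $B(t)=\int_0^t(\log(t/s)-1)\,dW(s)$, and for $t\le t'$,
$$\int_0^t(\log(t/s)-1)(\log(t'/s)-1)\,ds=t.\qquad∎$$

### 6.3 Proof of Lemma 2

Put $w_j=y_j^{-r}$ and $P_k=\sum_{j\le k}(w_j-\bar w_k)Z_j$, so that $S_k=-y_k^{1+r}P_k/r$. The $w_j$ do not depend on $k$, and the updating formula for covariances gives
$$P_k-P_{k-1}=(w_k-\bar w_k)(Z_k-\bar Z_{k-1}).$$
At a crossing, $|P_k|\le|P_k-P_{k-1}|$. Moreover, $y_k^{1+r}(w_k-\bar w_k)/r=\bar u_k\in[0,1]$. Hence $|S_k|\le|Z_k-\bar Z_{k-1}|$, and the result follows since the $Z_j$ are nonnegative. ∎

### 6.4 Proof of Theorem 1

Take $(m,T)=(\nu_n,\infty)$ if $\lambda=\infty$, and $(m,T)=(K_n,1)$ otherwise. Lemma 1 applies, with $|\omega|=1$ and $|\omega|=\sqrt\lambda$ respectively. Under $(S_\rho)$, $\nu_n$ is regularly varying in $L$ with index $2-2\rho>2$. Thus, in both cases,
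$$L\log m/\sqrt m\to0. \tag{11}$$

*Step 1: the limiting last zero.* Let $\zeta$ be the last zero of $B(t)+\omega t$ before $T$, and let $\tilde B(u)=uB(1/u)$. Then $\tilde B$ is a Brownian motion, and $1/\zeta$ is the first zero of $\omega+\tilde B$ after time $1/T$.

A Brownian motion started at $z$ hits zero at a time distributed as $z^2/G^2$. Hence $1/\zeta$ is distributed as $1/G^2$ if $T=\infty$, and as $1+(G'+\sqrt\lambda)^2/G^2$ if $T=1$. So $\zeta$ has the law stated in the theorem. By the strong Markov property of $\tilde B$, the path $B(t)+\omega t$ almost surely takes both signs in every left neighbourhood of $\zeta$.

*Step 2: the last crossing.* As is usual for last-exit times (compare [6]), we combine the functional limit with a maximal inequality. Let $J$ be large. If $T=\infty$, then Lemma 3(iv) and (7) show that, with probability at least $1-C/J^2-o(1)$,
$$S_k\text{ has constant sign and }\ |S_k|/k\ge\theta/(4\sqrt m)\quad\text{for }Jm\le k\le K_n.$$

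On $[1/J,\min(J,T)]$, use Skorokhod's representation in Lemma 1. Suppose that $1/J<\zeta<J$. The limit path takes both signs just before $\zeta$ and has no zero after it. So the last rescaled crossing in this interval converges to $\zeta$. Moreover, $|S_{\lfloor mt\rfloor}|/\sqrt m$ stays away from zero on the part of the interval to the right of any fixed point beyond $\zeta$.

Letting $J\to\infty$, we conclude that $k_n^*/m\xrightarrow{d}\zeta$, jointly with the convergence in Lemma 1. We also obtain, for every $\varepsilon\in(0,1)$,
$$\max_{(1+\varepsilon)k_n^*\le k\le K_n}\frac{k}{\sqrt m\,|S_k|}=O_{\mathbb P}(1), \tag{12}$$
where an empty maximum is zero.

*Step 3: the criterion at the last crossing.* By Lemma 2 and (6), $S_{k_n^*}=O_{\mathbb P}(\log m)$. Then (3) and (11) give $\sqrt m\,D_{k_n^*}\to0$ in probability. By (3) and (7), $\check\theta_n(k)\to\theta$ in probability, uniformly for $k/m$ in compact subsets of $(0,\infty)$. Therefore
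$$k_n^*A_{k_n^*}\xrightarrow{\mathbb P}\theta^2. \tag{13}$$

*Step 4: larger indices.* Let $k\ge(1+\varepsilon)k_n^*$. We have
$$mA_k\ge mD_k^2\ge C^{-1}y_k^2\,mS_k^2/k^2.$$
For $y_k\ge Y$, (12) bounds this below by $Y^2/O_{\mathbb P}(1)$, where the $O_{\mathbb P}(1)$ term depends on neither $k$ nor $Y$.

Indices with $y_k<Y$ occur only if $\mathcal C=\emptyset$. For them, $|S_k|/k=|c(y_k)|+o_{\mathbb P}(1)$ uniformly, so $mA_k\to\infty$ uniformly in probability. As $Y$ is arbitrary, (13) gives $\mathbb P(\hat k_n\ge(1+\varepsilon)k_n^*)\to0$.

*Step 5: smaller indices.* By (9) and (13), $m/\hat k_n=O_{\mathbb P}(1)$. For fixed $\eta>0$, (8) gives
$$k_n^*A_k\ge\frac{\theta^2+o_{\mathbb P}(1)}{1-\varepsilon}\qquad\text{uniformly for }\eta m\le k\le(1-\varepsilon)k_n^*.$$
Comparing with (13), we get $\mathbb P(\hat k_n\le(1-\varepsilon)k_n^*)\to0$.

Thus $\hat k_n/k_n^*\to1$ in probability, and $\hat k_n/m\xrightarrow{d}\zeta$. Finally, $\hat k_nA_{\hat k_n}\le\theta^2+o_{\mathbb P}(1)$, so (8) yields $\sqrt{\hat k_n}\,D_{\hat k_n}\to0$ in probability. ∎

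### 6.5 Proof of Corollary 1

(i) Here $k=O(\nu_n)$, so $y_k\sim L$. By (3),
$$\frac{\sqrt k}{y_k}\big(\widehat\theta_n(k)-\theta\big)=\frac{\sqrt k\,\bar b_k}{y_k}+\frac{V_k}{y_k\sqrt k}+\kappa_k\frac{S_k}{\sqrt k}.$$
Apply Lemma 3, and Lemma 1 with $m=k$ and $\omega=\rho\Lambda/\theta$. The three terms converge to $\Lambda$, $0$ and $(\theta B(1)+\rho\Lambda)/r$.

(ii) We have $\bar b_{\hat k_n}=b(L)(1+o_{\mathbb P}(1))$. Both $V_{\hat k_n}/\hat k_n$ and $D_{\hat k_n}$ are $O_{\mathbb P}(\nu_n^{-1/2})$. Since $\sqrt{\nu_n}\,b(L)/L\to\varsigma\theta/|\rho|$, both claims follow from Theorem 1. ∎

### 6.6 Proof of Theorem 2

Take $y\in\mathcal C$ and $k=\lfloor ne^{-y}\rfloor\le K_n$. By (3), (7) and Lemma 3, $D_k=O_{\mathbb P}(n^{-1/2})$. Hence
$$A_{\hat k_n}\le A_k=O_{\mathbb P}(1/n).$$
This gives $D_{\hat k_n}=O_{\mathbb P}(n^{-1/2})$ and, by (9), $n/\hat k_n=O_{\mathbb P}(1)$.

For fixed $Y$, uniformly for $y_k\le Y$,
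$$S_k/k=c(y_k)+O_{\mathbb P}(n^{-1/2}),\qquad\check\theta_n(k)=\theta+\bar b(y_k)+O_{\mathbb P}(n^{-1/2}).$$
Since $\hat y_n$ is tight, these relations hold at $\hat k_n$. As $|S_k|/k\le C|D_k|$, the theorem follows. ∎

### 6.7 Proof of Theorem 3

(i) Suppose that $(x-x_*)b(x)\le0$; the other case is symmetric. Then $b(x)(x^{-r}-x_*^{-r})$ is nonnegative, and positive for large $x$. For every $y\ge y_\tau$, it follows that
$$0<\mathbb E\big[b(y+\xi)\{(y+\xi)^{-r}-x_*^{-r}\}\big]=-ry^{-r-1}c(y)+\bar b(y)\,\mathbb E\big[(y+\xi)^{-r}-x_*^{-r}\big].$$
So $\bar b(y)=0$ implies $c(y)<0$. On the other hand, $c(y)\sim b'(y)>0$ for large $y$.

Consequently, a zero of $\bar b$ forces $\mathcal C\ne\emptyset$. Also, $\mathcal C$ is compact and $\bar b$ does not vanish on it. If $\mathcal C\ne\emptyset$, Theorem 2 shows that the distance from $\hat y_n$ to $\mathcal C$ tends to zero in probability. Any positive $\varepsilon<\min_{\mathcal C}|\bar b|$ then has the stated property.

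(ii) Consistency follows from Corollary 1(ii). Assume (2) and put $\beta_n=|b(L)|$.

*Localization.* Let $\Omega_n'$ be the part of $\Omega_n$ on which
$$d_1+d_2\le\sqrt L\qquad\text{and}\qquad\max_{k\ge n^{1/4}}(|V_k|+|N_k|)/k\le n^{-1/16}.$$
By (7) and the moment bounds on $d_j$, its complement has probability $O(L^{-q})$ for every $q$. By (10), this complement contributes $o(\beta_n^2)$ to every mean squared error.

On $\Omega_n'$, we have $D_k=-\kappa_ky_kM_k/k+o(\beta_n)$ uniformly for $k\ge n^{1/4}$. Lemma 3, (5) and $\mathcal C=\emptyset$ give, uniformly on $\Omega_n'$,
$$A_{\lceil n^{1/4}\rceil}\sim(\rho/r)^2b(3L/4)^2,\qquad\min_{k\ge\sqrt n}D_k^2\ge(1-o(1))(\rho/r)^2b(L/2)^2.$$
Since $\rho<0$, it follows that $\hat k_n<\sqrt n$ and $A_{\hat k_n}\le C\beta_n^2$ on $\Omega_n'$. Using (9), we obtain on this event
$$|\bar b_{\hat k_n}|\le C\beta_n,\qquad|D_{\hat k_n}|\le C\beta_n,\qquad\bar f_{\hat k_n}\le C\beta_n\sqrt{\hat k_n}. \tag{14}$$

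*Small spacings.* Let $\Omega_n''=\Omega_n'\cap\{\bar f_{\hat k_n}\le1/6\}$. By (6), $\check\theta_n(\hat k_n)$ is bounded on $\Omega_n''$. We show that $\mathbb P(\Omega_n'')=o(\beta_n^2)$, so that this event is negligible too.

Since $\mathbb P(\bar f_k\le z)\le(kz)^k/k!\le(ez)^k$, (14) gives
$$\mathbb P(\Omega_n'',\ \hat k_n\ge3)\le\sum_{k\ge3}(C\beta_n\sqrt k)^3(e/6)^{k-3}=O(\beta_n^3).$$
If $\hat k_n=2$, then (14) gives $f_1+f_2\le C\beta_n$. As $S_2=u_{12}(Z_1-Z_2)/2$ and $u_{12}\to\log2$, it also gives $|Z_1-Z_2|\le C\beta_n/L$. By (6), $Z_j=(\theta+o(1))f_j$ for $j=1,2$, uniformly on $\Omega_n'$. So $|f_1-f_2|=o(\beta_n)$, and $(f_1,f_2)$ lies in a deterministic set of area $o(\beta_n^2)$. This proves the claim.

*The numerator of $R_n^2$.* On $\Omega_n'\setminus\Omega_n''$, (14) gives $\hat k_n\ge1/(C\beta_n^2)$. Hence, on this event,
$$|\check\theta_n(\hat k_n)-\theta|\le C\beta_n+\max_{k\ge1/(C\beta_n^2)}|V_k|/k.$$
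By (7), the right-hand side has norm $O(\beta_n)$. The variables $(\check\theta_n(\hat k_n)-\theta)^2/\beta_n^2$, restricted to these events, are thus uniformly integrable. They tend to $1$ in probability by Corollary 1(ii). So the numerator is equivalent to $\beta_n^2$.

*The denominator.* By (3), (7) and (10), the choice $k=\lfloor\nu_n\rfloor$ has mean squared error equivalent to $\beta_n^2$. For the lower bound, take any deterministic sequence $k$. Passing to subsequences, there are three cases.

- If $k$ is constant, the error converges in distribution to $\theta(\bar f_k-1)$, by (6).
- If $y_k\to y<\infty$, the error converges in probability to $\bar b(y)$. This is nonzero by (i).
- If $k\to\infty$ and $y_k\to\infty$, divide the error by $(\bar b_k^2+\theta^2/k)^{1/2}$. By Lemma 4, along a further subsequence, the quotient converges in distribution to a variable with second moment one. Moreover, $|\bar b_k|\ge(1-o(1))\beta_n$ by Lemma 3(iii) and (5).

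In each case, Fatou's lemma bounds the mean squared error below by $(1-o(1))\beta_n^2$. ∎

### 6.8 Proof of Theorem 4

Here $\bar b_k=0$. The joint convergence in the proof of Theorem 1, with $T=1$ and $\omega=0$, gives
$$\sqrt{K_n}\big(\check\theta_n(\hat k_n)-\theta\big)\xrightarrow{d}\theta W(\zeta)/\zeta.$$
Let $I(t)=\int_0^tW(s)s^{-1}ds$. Then $(I(t)/t)'=-B(t)/t^2$, and $W(\zeta)=I(\zeta)$ because $B(\zeta)=0$. Therefore
$$\frac{W(\zeta)}{\zeta}=I(1)+\int_\zeta^1\frac{B(t)}{t^2}\,dt=I(1)+\int_1^{1/\zeta}\frac{\tilde B(u)}{u}\,du.$$

The variable $I(1)$ is Gaussian, and $\tilde B$ has constant sign on $[1,1/\zeta)$. By optional stopping, $\mathbb E[|\tilde B(u)|\mathbf 1_{\{u<1/\zeta\}}]=\mathbb E|\tilde B(1)|$ for $u\ge1$. So the last integral has first absolute moment
$$\mathbb E|\tilde B(1)|\int_1^\infty\frac{du}{u}=\infty.$$

By Fatou's lemma, $K_n\,\mathbb E(\check\theta_n(\hat k_n)-\theta)^2\to\infty$. On the other hand, (7) and (10) give
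$$\mathbb E(\check\theta_n(K_n)-\theta)^2\le C/K_n+CL^4n^{-3/2}=O(1/K_n).\qquad∎$$

### 6.9 Proof of Theorem 5

Put
$$k^\circ=\Big\lfloor\frac{\theta^2L}{2|\rho|b(L)^2}\Big\rfloor,\qquad y^\circ=\log(n/k^\circ)\sim L,\qquad\psi(y)=|b(y)|(1+1/y)^\rho.$$
Jensen's inequality and $\mathbb E\xi_k\le1$ give $AMSE(k)\ge\theta^2/k+\psi(y_k)^2$.

Let $t=k/k^\circ$. Since $y\psi'(y)/\psi(y)\to\rho$, we have, uniformly for $k\le\sqrt n$,
$$\frac{\psi(y_k)^2}{\psi(y^\circ)^2}\ge1+2\log\frac{\psi(y_k)}{\psi(y^\circ)}=1+(2|\rho|+o(1))\log\frac{y^\circ}{y_k}.$$
Also $\log(y^\circ/y_k)\ge1-y_k/y^\circ=(\log t)/y^\circ$. Hence
$$\frac{AMSE(k)}{\psi(y^\circ)^2}\ge1+\frac{2|\rho|}{L}\Big\{\frac{1+o(1)}{t}+(1+o(1))\log t\Big\}.$$
At $k=k^\circ$, we have $\mathbb E(1+\xi_k/y^\circ)^\rho=1+\rho/L+o(1/L)$, so the left-hand side equals $1+(2|\rho|+o(1))/L$. The function $1/t+\log t$ has its unique minimum, equal to $1$, at $t=1$, and the expression in braces tends to infinity as $t\to0$ or $t\to\infty$. It follows that $k_n^{opt}\sim k^\circ$.

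Next, (3), (7) and Lemma 3 give
$$D_{k_i}=-(\rho/r)\,2^{-i\rho}\,b(L)(1+o_{\mathbb P}(1)),\qquad i=1,2.$$
So $\hat\rho_n\to\rho$ in probability, and $D_{k_1}^2/D_{k_2}=-(\rho/r)b(L)(1+o_{\mathbb P}(1))$. As $\check\theta_n(k_1)$ is consistent, $\tilde k_n/k^\circ\to1$ in probability.

By (7), $V_{\tilde k_n}/\tilde k_n=O_{\mathbb P}(|b(L)|/\sqrt L)$. With (3) and Lemma 3(iii), this gives the expansion of $\check\theta_n(\tilde k_n)$. The last claim follows from Theorem 1 and $\nu_n\sim2Lk^\circ/|\rho|$. ∎

## Appendix

We prove Corollary 2. Let $h=H'$. At $x=H(t)$,
$$\vartheta(x)=\frac{H(t)}{t\,h(t)},\qquad x\frac{d}{dx}=\vartheta(x)\,t\frac{d}{dt}. \tag{15}$$
Scale parameters play no role.

For part (i), condition (2) is clear. It suffices to check $(S_\rho)$ and the strict monotonicity of $b$. Indeed, $b$ then has constant sign, and $c(y)$ is a nonzero multiple of the covariance of two strictly monotone functions of $\xi$. So $\mathcal C=\emptyset$, and Theorems 1 and 3 apply.

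**The class $\mathcal D(\alpha,\beta)$.** Here $b(x)=-\beta/(1+x^\beta)$, and both properties are immediate.

**Gamma distributions.** From $1/h(t)=\int_0^\infty(1+u/t)^{\alpha-1}e^{-u}du$, we get $h=1+O(1/t)$ and $h'=O(t^{-2})$. The function $\Delta=H-th$ then satisfies $\Delta=(1-\alpha)\log t+O(1)$ and $t\Delta'=O(1)$. Since $b=\Delta/(th)$, (15) gives $(S_{-1})$, with $b(x)\sim(1-\alpha)x^{-1}\log x$.

Let $\Psi(s)=\log H(e^s)$, so that $\Psi'(s)=1/\vartheta(H(e^s))$. Suppose that a line $ps+q$ meets the graph of $\Psi$ three times; necessarily $p>0$. The function $1-F(e^s)-\exp(-e^{ps+q})$ then has three zeros and vanishes at $\pm\infty$. By Rolle's theorem, the two corresponding densities agree at four points. Their log-ratio is
$$(\alpha-p)s-e^s+e^{ps+q}+\text{constant}.$$
Its second derivative must have two zeros, which forces $p=1$ and $q=0$, and then $\alpha=1$.

For $\alpha\ne1$, the second divided differences of $\Psi$ therefore never vanish. By continuity they have constant sign. So $\Psi$ is strictly convex or strictly concave, and $b$ is strictly monotone.

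**The absolute Gaussian distribution.** Up to scale, this is the law of the square root of a Gamma variable with shape $1/2$. Taking the square root halves both $\theta$ and $b$.

**Gaussian distributions with $\mu>0$.** Take $\sigma=1$ and $\tau<\mathbb P(X_1>0)$, so that $y_\tau>H(0)$. We have $\theta=1/2$ and $b=\Delta/(2th)$, where now $\Delta=2H-th$.

The normal hazard rate is convex on $\mathbb R$ (Sampford [10]), so $\Delta''=-th''\le0$ for $t\ge0$. With $z=t-\mu$, the expansions $h=z+O(1/z)$ and $h'=1+O(z^{-2})$ give $\Delta'=h-th'\to-\mu$. Since $\Delta(0)>0$, the function $b$ is first positive and then negative. Moreover, $\Delta\sim-\mu t$, and (15) gives $(S_{-1/2})$.

As $\bar b$ is ultimately negative, Theorem 3(i) applies as soon as $\bar b(y)\ge0$ for some $y\ge y_\tau$. By (15),
$$\tfrac12+\bar b(y)=e^y\int_{Q(y)}^\infty H(t)\,(1-F(t))\,\frac{dt}{t}.$$
This tends to infinity as $y\downarrow H(0)$, which proves the existence of $\tau_0$.

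Now let $\mu\le1$. By convexity of $H$, for $z\ge0$,
$$H(\mu+z)\ge\log2+z\sqrt{2/\pi}\ge(\mu+z)\log2.$$
Since $Q(\log2)=\mu$, we obtain
$$\tfrac12+\bar b(\log2)\ge2\log2\int_0^\infty\mathbb P(G>z)\,dz=\frac{2\log2}{\sqrt{2\pi}}>0.55.$$
So $\tau_0=1/2$ is admissible. ∎
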